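# The Price of Evaluating Only Full Solutions in Size-Constrained k-Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotone $k$-submodular function always has an optimal solution that uses up its size budget, yet greedy algorithms spend most of their evaluations on solutions that do not. We ask whether those evaluations are needed. Let $k\ge2$, with $n$ items and a total budget $B$. We first show that the worst-case gap between a global optimum and a local optimum under $r$ exchanges is exactly $1+H_{B-1}-H_{r-1}$, where $H_j$ is the $j$th harmonic number. For ordinary submodular functions the gap is at most 2. We then consider arbitrary randomized algorithms that evaluate polynomially many solutions, all of size $B$. For $B\ge n/2$ and polynomially bounded $k$, their best approximation ratio is
$$\frac{B}{kn}+\Theta\!\left(\frac{1}{1+\ln\frac{n}{n-B+1}}\right),$$
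where the first term is the ratio of a random guess. We find the second term asymptotically exactly when $k\to\infty$ and $B/n\to1$. For equal individual budgets that sum to $n$, the best ratio is $\Theta(1/k+1/\ln n)$.

## 1 INTRODUCTION

Many selection problems ask both which items to use and how to use them. One chooses locations and a kind of sensor for each, or users and a message for each. Monotone $k$-submodular functions model such objectives when every selected item receives one of $k$ types and returns diminish. A *total size* (TS) constraint limits the number of selected items. *Individual size* (IS) constraints limit the number of each type.

Greedy algorithms achieve the ratios $1/2$ for TS and $1/3$ for IS [Ohsaka and Yoshida, 2015]. Nie et al. [2023] come within $\varepsilon$ of both with a near-linear number of evaluations. Call a solution *full* if it uses up the budget. Full solutions appear twice in their treatment of TS. They note that a short output can be padded to a full one, for instance at random. Their analysis also moves from the optimum to the output through full solutions, one exchange at a time. Their algorithm, however, learns about the function by growing a solution from the empty set.

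This raises a question: **what can be achieved by evaluating full solutions alone?** Two situations lead to this restriction.

**Improving a deployment:** Exchange heuristics keep a full solution and modify it. Local search, simulated annealing and evolutionary methods that work this way never evaluate anything else.

**Learning during operation:** If evaluating a solution means deploying it, then leaving much of the budget idle may not be allowed.

For ordinary submodular functions the restriction costs only a constant factor, since a solution that no exchange improves is a $1/2$-approximation [Fisher et al., 1978]. The exchange proofs for $k$-submodular functions suggest that the same should hold there. We show that it does not. When the budget covers nearly all items, efficient algorithms restricted to full solutions have a vanishing worst-case advantage over a random guess.

### 1.1 OUR CONTRIBUTIONS

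All results concern monotone $k$-submodular functions with $k\ge2$.

First, we determine the worst case of local search. Under a TS constraint, the gap for $r$ exchanges is exactly $1+H_{B-1}-H_{r-1}$ (Theorem 3). A constant gap therefore requires exchanging a constant fraction of the solution at once. Under IS constraints that sum to $n$, with no budget above $n/2$, the gap for exchanging the types of two items lies between $H_{n-1}$ and $H_{n-1}+3$ (Theorem 4).

Second, we extend the obstruction to every algorithm that evaluates only solutions of size at least $B$ (Theorem 5). For example, fix $\varepsilon>0$ and let $B\ge n-n^{1-\varepsilon}$. Then even $\exp(n^{1-\varepsilon})$ evaluations give a ratio of at most $1/k+O(1/\ln n)$ under a TS constraint.

Third, we give a matching algorithm for TS constraints with $B\ge n/2$ and polynomially bounded $k$ (Theorem 6 and Corollary 10). It judges a partial solution by its expected value after random padding. If also $k\to\infty$ and $B/n\to1$, the best ratio with polynomially many full evaluations is
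$$\frac1k+\frac{1+o(1)}{\ln(n/R)},\qquad R:=\max\Big\{1,\ n-B,\ \sqrt{n/k}\Big\}.$$
For $B=n$, a simpler method reaches $1/k+\Omega(1/\ln n)$ with $kn$ evaluations (Proposition 9).

### 1.2 RELATED WORKS

Table 1 compares the results for $B=n$.

**Unrestricted evaluations:** Ward and Živný [2016] analyzed random and greedy assignments without constraints. Iwata et al. [2016] obtained the ratio $k/(2k-1)$ for monotone functions, and Chen [2026] proved it optimal. These algorithms, apart from the random assignment, rely on evaluating small solutions, as do those of Ohsaka and Yoshida [2015] and Nie et al. [2023].

**Local search:** Call a function *extendable* if it is the restriction of a monotone submodular function on all item-type pairs. Full TS solutions are the bases of a matroid on the pairs, so the $1/2$ guarantee of Fisher et al. [1978] covers extendable functions. Vetta [2002] proved a related bound for equilibria of games. Singh et al. [2012] showed that not every monotone 2-submodular function is extendable. The entropy and influence objectives in the experiments of Nie et al. [2023] are extendable, and our negative results do not apply to them. Our results concern what $k$-submodularity alone guarantees.

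**Restricted evaluations:** Pedramfar et al. [2023] obtain the ratio $1/2$ for monotone DR-submodular maximization when queries must lie in a convex feasible set that may exclude the origin. A recent preprint [arXiv:2612.41940] studies ordinary submodular maximization with feasible queries, including two-sided size constraints. We know of no earlier analysis of this restriction for $k$-submodular functions.

**Techniques:** Hiding an optimum behind a function that looks symmetric on typical queries is a standard method [Feige et al., 2011, Vondrák, 2013], used for $k$-submodular functions by Iwata et al. [2016]. Our algorithm is the method of conditional expectations, implemented by sampling. The new ingredients are a harmonic exchange inequality (Lemma 2), the functions showing it is tight, and its use in analyzing that algorithm.

Table 1: Monotone $k$-submodular maximization with total budget $B=n$.

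| Reference | Solutions evaluated | Approximation |
|---|---|---|
| Nie et al. [2023] | any | $1/2-\varepsilon$ |
| Iwata et al. [2016], Chen [2026] | any | $k/(2k-1)$, optimal |
| Random assignment | none | $1/k$ |
| Fisher et al. [1978], local optimum | full | $1/2$, extendable functions only |
| This paper, local optimum | full | $1/(1+H_{n-1})$, tight |
| This paper, polynomially many evaluations, $k\le n^{O(1)}$ | full | $1/k+\Theta(1/\ln n)$, optimal |

## 2 PROBLEM STATEMENT

Let $V$ be a set of $n$ items and let $k\ge2$. A *solution* is a set of pairs $(e,i)\in V\times[k]$ in which no item occurs twice. It is *complete* if every item occurs. We write $S+u$ and $S-u$ for adding and removing a pair, and $f(u\mid S):=f(S+u)-f(S)$.

A function $f$ on solutions is *monotone $k$-submodular* if
$$f(u\mid S)\ge f(u\mid T)\ge0$$
whenever $S\subseteq T$ and the item of $u$ does not occur in $T$. Throughout, $f$ is such a function and $f(\emptyset)=0$.

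Order the pairs of a solution $S$, and let $v_u\ge0$ be the marginal gain of $u$ with respect to its predecessors. Diminishing returns give
$$f(A)\ge\sum_{u\in A}v_u\quad\text{for all }A\subseteq S,\qquad f(S)=\sum_{u\in S}v_u. \tag{1}$$
In particular, a random solution containing each pair of $S$ with probability at least $\alpha$ has expected value at least $\alpha f(S)$.

For $1\le r\le N$, with $H_0=0$, define
$$\Lambda(N,r):=1+H_{N-1}-H_{r-1}=1+\sum_{l=r}^{N-1}\frac1l .$$
Then $1+\ln(N/r)\le\Lambda(N,r)\le2+\ln(N/r)$.

Our proofs reduce $f$ to a function of two counts. A *profile of order $N$* is a function $\varphi(a,b)\ge0$, defined for nonnegative integers with $a+b\le N$, whose two differences
$$\varphi(a+1,b)-\varphi(a,b)\qquad\text{and}\qquad\varphi(a,b+1)-\varphi(a,b)$$
are nonnegative and nonincreasing in both $a$ and $b$. Averages of profiles are profiles. The shift $\varphi(\cdot,b+\cdot)$ is a profile of order $N-b$.

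**Lemma 1.**

*(i) If $\varphi$ is a profile of order $n$ with $\varphi(0,0)=0$ and $O$ is complete, then $S\mapsto\varphi(|S\setminus O|,|S\cap O|)$ is monotone $k$-submodular.*

*(ii) Let $P$ be a solution. Let $x_1,o_1,\dots,x_N,o_N$ be pairs whose items do not occur in $P$, where pairs with different indices have different items. For uniformly random disjoint $I,J\subseteq[N]$ of sizes $a,b$, set*
$$\varphi(a,b):=\mathbb E\,f\big(P\cup\{x_i:i\in I\}\cup\{o_i:i\in J\}\big).$$
*Then $\varphi$ is a profile of order $N$.*

*Proof.* In (i), each marginal gain is one of the two differences, and enlarging $S$ cannot decrease either count. In (ii), each difference is the expected marginal gain of $x_i$ or $o_i$ for a random index $i\notin I\cup J$. It is nonnegative, and it cannot increase when another random index joins $I$ or $J$. □

**Lemma 2 (Harmonic exchange).** *For a profile $\varphi$ of order $N$ and integers $1\le j\le M\le N$,*
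$$\frac MN\big(\varphi(0,N)-\varphi(0,0)\big)\le\Lambda(N,N-M+j)\big(\varphi(M,0)-\varphi(0,0)\big)+\frac Mj\big(\varphi(M-j,j)-\varphi(M,0)\big).$$

*Proof.* For $a<N$, put
$$s_a:=\varphi(a+1,0)-\varphi(a,0),\qquad A_a:=\frac{\varphi(a,N-a)-\varphi(a,0)}{N-a}.$$
Let $a\le N-2$ and $l=N-1-a$. Concavity in the second argument, followed by monotonicity in the first, gives
$$A_a\le\frac{\varphi(a,l)-\varphi(a,0)}{l}\le\frac{\varphi(a+1,l)-\varphi(a,0)}{l}=A_{a+1}+\frac{s_a}{l}.$$
Concavity also gives
$$A_{M-j}\le\frac{\varphi(M-j,j)-\varphi(M-j,0)}{j}=\frac{\varphi(M-j,j)-\varphi(M,0)}{j}+\sum_{a=M-j}^{M-1}\frac{s_a}{j}.$$
Chaining these inequalities,
$$A_0\le\sum_{a=0}^{M-1}w_as_a+\frac{\varphi(M-j,j)-\varphi(M,0)}{j},$$
where $w_a=1/(N-1-a)$ for $a<M-j$ and $w_a=1/j$ otherwise. The $w_a$ are nondecreasing and sum to $\Lambda(N,N-M+j)$. The $s_a$ are nonincreasing and sum to $\varphi(M,0)-\varphi(0,0)$. By Chebyshev's sum inequality, $\sum_a w_as_a$ is at most the product of these two sums divided by $M$. Multiplying by $M$ finishes the proof. □

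We consider the following two problems.

**Problem 1.** Given $1\le B\le n$, maximize $f$ over solutions of size at most $B$, evaluating only solutions of size exactly $B$.

**Problem 2.** Given budgets $B_1,\dots,B_k$ with $B:=\sum_iB_i\le n$, maximize $f$ over solutions with at most $B_i$ pairs of each type $i$, evaluating only solutions with exactly $B_i$ pairs of each type $i$.

In each problem, the solutions that may be evaluated are called *full*. By monotonicity, some full solution attains the optimal value $\mathrm{OPT}$, which we assume is positive. An algorithm has ratio $\rho$ if its output $S$ satisfies $\mathbb Ef(S)\ge\rho\,\mathrm{OPT}$ for every $f$. We write $d:=n-B$ and $p:=1/k$. By (1), a uniformly random full solution of Problem 1 has ratio at least $B/(kn)$.

## 3 LOCAL SEARCH - TOTAL SIZE

A full solution $S$ is *$r$-stable* if $f(T)\le f(S)$ for every full $T$ with $|T\setminus S|\le r$.

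**Theorem 3.** *Let $1\le r\le B\le n$. Every $r$-stable solution $S$ of Problem 1 satisfies*
$$\mathrm{OPT}\le(1+H_{B-1}-H_{r-1})\,f(S).$$
*For all such $r,B,n$ and every $k\ge2$, some instance attains equality.*

*Proof.* **Upper bound:** Let $S=\{x_1,\dots,x_B\}$, and let $\{o_1,\dots,o_B\}$ be optimal. As in Ohsaka and Yoshida [2015] and Nie et al. [2023], give the same index to pairs that share an item. Take the profile of Lemma 1(ii) with $P=\emptyset$. It has $\varphi(B,0)=f(S)$ and $\varphi(0,B)=\mathrm{OPT}$. Stability gives $\varphi(B-r,r)\le f(S)$. Now apply Lemma 2 with $N=M=B$ and $j=r$.

**Tightness:** Define
$$c(j):=\sum_{l=0}^{j-1}\frac1{\max\{l,r\}},\qquad\varphi(a,b):=a+b\,c(B-a).$$
For $a+b<B$, the two differences of $\varphi$ are
$$1-\frac{b}{\max\{B-1-a,\,r\}}\qquad\text{and}\qquad c(B-a).$$
Both are nonnegative and nonincreasing in $a$ and $b$, so $\varphi$ is a profile of order $B$.

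Choose $B$ items. Let $O$ give them all type 1, and let $S$ give them all type 2. Define $f$ on these items by Lemma 1(i), and let it ignore all other items. Then $f(S)=B$ and $f(O)=B\,c(B)=B\,\Lambda(B,r)$.

A full $T$ with $|T\setminus S|\le r$ has $a\ge B-r$. Hence $c(B-a)\le1$ and $f(T)\le a+b\le B$. So $S$ is $r$-stable. □

Already for $B=3$ and $r=1$, the gap is $5/2$. The example shows where the harmonic sum comes from. Suppose a pair of $S$ is added, leaving $l$ of the chosen items unassigned. That pair can lower the gain of each of the $l$ remaining optimal pairs by $1/l$ while its own gain stays nonnegative. Monotonicity says nothing about the other optimal pairs, because their items are taken.

## 4 LOCAL SEARCH - INDIVIDUAL SIZE

Suppose the individual budgets sum to $n$. The basic move between full solutions is then a *transposition*, which exchanges the types of two items.

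**Theorem 4.** *Consider Problem 2 with $B=n$.*

*(i) If no transposition improves a full solution $S$, then $\mathrm{OPT}\le(H_{n-1}+3)f(S)$.*

*(ii) If $\max_iB_i\le n/2$, some instance has such a solution with $\mathrm{OPT}\ge H_{n-1}f(S)$.*

*(iii) From any full solution, $n$ rounds of making the best improving transposition achieve the ratio $1/(H_{n-1}+4)$ with $O(n^3)$ evaluations.*

*Proof.* **Approximation guarantee:** Let $S=\{x_e\}_{e\in V}$ be any full solution, and let $O=\{o_e\}_{e\in V}$ be a full optimum. Lemmas 1(ii) and 2, with $N=M=n$ and $j=1$, together with monotonicity, give
$$\mathrm{OPT}\le(1+H_{n-1})f(S)+\sum_ef(o_e\mid S-x_e).$$
Both solutions use every type equally often. So there is a permutation $\pi$ of $V$ such that the type of $\pi(e)$ in $S$ is the type of $e$ in $O$. Let $T_e$ result from $S$ by exchanging the types of $e$ and $\pi(e)$. With the weights of (1),
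$$f(T_e)\ge f(S)-v_{x_e}-v_{x_{\pi(e)}}+f(o_e\mid S-x_e).$$
If $\pi(e)\ne e$, this holds because $T_e\supseteq S-x_e-x_{\pi(e)}+o_e$. If $\pi(e)=e$, it holds because $o_e=x_e$ and $f(x_e\mid S-x_e)\le v_{x_e}$.

Put $\lambda=H_{n-1}+3$. Summing over $e$,
$$\sum_e\big(f(T_e)-f(S)\big)\ge\mathrm{OPT}-\lambda f(S).$$
This proves (i). It also shows that while $\mathrm{OPT}-\lambda f(S)$ is positive, each round multiplies it by at most $1-\lambda/n$. After $n$ rounds,
$$f(S)\ge\frac{1-e^{-\lambda}}{\lambda}\,\mathrm{OPT}\ge\frac{\mathrm{OPT}}{\lambda+1},$$
which is (iii).

**Lower bound:** Take a full solution $O$ and sort the items by type. Shift the types cyclically by $\max_iB_i$ positions. Since $\max_iB_i\le n/2$, the resulting full solution $S$ is disjoint from $O$. Apply Lemma 1(i) to $O$ and the profile of Theorem 3 with $B=n$ and $r=2$. As in that proof, no change to two items improves $S$, and $f(O)/f(S)=\Lambda(n,2)=H_{n-1}$. □

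## 5 HARDNESS FOR ALL ALGORITHMS

A bad local optimum might be avoided by restarting or by making longer moves. The next theorem rules out such remedies.

**Theorem 5.** *Let $w\ge1$ be an integer with $r:=d+2w<n/2$. Consider a randomized algorithm for a total budget $B$ that makes at most $q$ evaluations, all on solutions of size at least $B$. Its ratio is at most*
$$\frac1k+\frac1{\ln(n/(2r))}+2(q+1)\exp\!\left(-\frac{w^2}{4n/k+2w}\right).$$
*The same bound holds for equal individual budgets $B_i=B/k$ when $k$ divides $n$.*

*Proof.* **The function:** Write $z_+=\max\{z,0\}$, and set
$$b_0:=\lceil B/k-w\rceil_+,\qquad N:=n-b_0,\qquad L:=\sum_{l=r}^{N-1}\frac1l .$$
We have $b_0\le B/k$, so $N\ge n/2>r$ and $L\ge\ln(n/(2r))$. Define
$$u(b):=L+\min\Big\{1,\frac{(b_0+r-1-b)_+}{r}\Big\},\qquad\sigma(a,b):=\frac{\big(N-1-a-(b-b_0)_+\big)_+}{\max\{N-1-a,\ r\}},$$
$$\varphi(a,b):=\sum_{c=0}^{b-1}u(c)+\sum_{i=0}^{a-1}\sigma(i,b).$$

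We check that $\varphi$ is a profile of order $n$. Its difference in $a$ is $\sigma(a,b)\in[0,1]$, which is nonincreasing in $b$. It is nonincreasing in $a$ because $(l-y)_+/\max\{l,r\}$ is nondecreasing in $l$ for each $y\ge0$.

For $b<b_0$, the difference in $b$ equals $L+1$. For $b\ge b_0$ and $a+b<n$, we have $N-1-i-(b+1-b_0)\ge0$ for all $i<a$. The difference in $b$ therefore equals
$$u(b)-\sum_{l=N-a}^{N-1}\frac1{\max\{l,r\}}. \tag{2}$$
This is at most $L+1$ and is nonincreasing in both arguments. It remains to check that (2) is nonnegative.

If $a<N-r$, the sum is at most $L\le u(b)$. If $a\ge N-r$, then $b-b_0\le r-1$, and (2) equals
$$L+\frac{b_0+r-1-b}{r}-\Big(L+\frac{r-N+a}{r}\Big)=\frac{n-1-a-b}{r}\ge0 .$$
Thus $\varphi$ is a profile. By Lemma 1(i), $f_O(S):=\varphi(|S\setminus O|,|S\cap O|)$ is monotone $k$-submodular for every complete $O$.

**A region that reveals nothing:** Suppose $b\ge b_0$, $a\ge N-r$ and $a+b<n$. Then $\sigma(a,b)$ also equals $(n-1-a-b)/r$, so $\varphi(a,b+1)=\varphi(a+1,b)$. Repeating this step gives
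$$\varphi(a,b)=\varphi(a+b-b_0,\,b_0)\qquad\text{whenever } b\ge b_0,\ a\ge N-r. \tag{3}$$

Call $S$ *typical* for $O$ if $|S|\ge B$ and $b=|S\cap O|$ is within $w$ of $|S|/k$. For a typical $S$ we have $b\ge b_0$. With $a=|S|-b$, we also have
$$N-a=(n-|S|)+(b-b_0)\le n-|S|+\frac{|S|-B}{k}+2w\le r.$$
By (3), $f_O(S)=\varphi(|S|-b_0,b_0)$, which does not depend on $O$.

**Hiding the optimum:** For a total budget, choose $O$ uniformly among complete solutions. For individual budgets, choose it uniformly among complete solutions with $n/k$ items of each type. In both cases, a fixed $S$ of size at least $B$ fails to be typical with probability at most
$$\zeta:=2\exp\!\big(-w^2/(4n/k+2w)\big).$$
In the first case this follows from Bernstein's inequality. In the second it follows from Chatterjee [2007, Proposition 1.1], which states that if $a_{ij}\in[0,1]$, $\pi$ is a uniform permutation and $X=\sum_ia_{i\pi(i)}$, then
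$$\Pr[\,|X-\mathbb EX|\ge t\,]\le2\exp\!\big(-t^2/(4\mathbb EX+2t)\big).$$

We may assume that the algorithm respects its limits whatever answers it receives, and that it pads its output to a full solution. Fix its random bits and answer each query $S$ by $\varphi(|S|-b_0,b_0)$. This determines at most $q$ queries and one output, independently of $O$. With probability at least $1-(q+1)\zeta$, all of them are typical. The run on $f_O$ is then the same run, and its output has value
$$\varphi(B-b_0,b_0)\le b_0(L+1)+(B-b_0)\le BL/k+B.$$
On the other hand, $O$ contains a feasible solution of size $B$, so $\mathrm{OPT}\ge\varphi(0,B)\ge BL$. Averaged over $O$ and the random bits, the ratio is at most $1/k+1/L+(q+1)\zeta$. Some $O$ therefore witnesses the bound. □

The last term in Theorem 5 is at most $1/n$ for the choice
$$w=\big\lceil2\sqrt{n\lambda/k}+2\lambda\big\rceil,\qquad\lambda=\ln\big(2n(q+1)\big). \tag{4}$$
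If $d\le n^{1-\varepsilon}$ and $q\le\exp(n^{1-\varepsilon})$ for a fixed $\varepsilon\in(0,1)$, then $r=O(n^{1-\varepsilon/2})$. This gives the bound $1/k+O(1/\ln n)$ stated in Section 1.1.

## 6 PADDED GREEDY - TOTAL SIZE

A *random padding* of a solution $P$ adds $B-|P|$ uniformly chosen unused items to $P$, with independent uniform types. Let $G(P)$ be the expected value of the result. Algorithm 1 chooses types greedily with respect to $G$.

**Algorithm 1** Padded Greedy

> **Input:** a value oracle for solutions of size $B$.
> **Output:** a solution of size $B$.
>
> 1. Set $P\leftarrow\emptyset$ and $K\leftarrow\lceil2n^4\ln(2k)\rceil$.
> 2. Repeat $B$ times:
>    - Draw an item $e$ uniformly from those not used by $P$.
>    - For each $i\in[k]$, estimate $G(P+(e,i))$ by the mean of $K$ independent paddings.
>    - Add to $P$ a pair $(e,i)$ with the largest estimate.
> 3. Return $P$.

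Recall that $R=\max\{1,d,\sqrt{n/k}\}$.

**Theorem 6.** *Algorithm 1 makes $kBK=O(n^5k\ln k)$ evaluations, all on full solutions of Problem 1.*

*(i) Its ratio is at least*
$$\frac Bn\left(\frac1k+\frac1{36(\Lambda(n,d+1)+2)}-\frac1n\right).$$

*(ii) If $n\to\infty$, $k\to\infty$ and $B/n\to1$, its ratio is at least*
$$\frac1k+\frac{1-o(1)}{\ln(n/R)}.$$

The proof uses two lemmas. The first bounds the progress of one step. Random padding makes the overlap with the optimum fluctuate by about $\sqrt{n/k}$. As a result, fixing one type measures the average effect of almost that many exchanges, and Lemma 2 can be used with $j>1$.

Fix a complete solution $O=\{o_e\}_{e\in V}$ containing an optimal solution. For $F\subseteq V$, let $O_F=\{o_e:e\in F\}$.

**Lemma 7.** *Let $|P|=t<B$, and let $F$ be the set of items unused by $P$. Put*
$$m=n-t,\qquad M=B-t,\qquad W=f(P\cup O_F),\qquad\gamma=\frac1m\sum_{e\in F}G(P+o_e)-G(P).$$
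*Suppose that either $j=1$ and $\delta=0$, or $j\ge2$ is an integer and $64j^2k/M\le\delta\le1$. Then, with $\Lambda=\Lambda(n,d+j)+2$,*
$$2M\gamma\ge\frac Mm\,W\,(1-p-\delta+\Lambda p)-\Lambda\,G(P).$$

*Proof.* **Reduction to a profile:** For each $e\in F$, let $x_e$ independently give $e$ a uniformly random type other than that of $o_e$. Let $\varphi$ be the profile of order $m$ from Lemma 1(ii), averaged over these choices. Then $\varphi(0,m)=W$.

Put $\psi(b)=\varphi(M-b,b)$ and $\beta(b)=\Pr[\mathrm{Bin}(M,p)=b]$, so that $G(P)=\sum_b\beta(b)\psi(b)$. For $b<M$, define
$$\mu(b)=\psi(b+1)-\varphi(M-1-b,b),\qquad\nu(b)=\psi(b)-\varphi(M-1-b,b),\qquad\omega(b)=(M-b)\beta(b).$$
All three are nonnegative.

Let $b'\sim\mathrm{Bin}(M-1,p)$. The average of $G(P+o_e)$ is $\mathbb E\psi(b'+1)$, while $G(P)=\mathbb E[\,p\,\psi(b'+1)+(1-p)\psi(b')\,]$. Since $M(1-p)\Pr[b'=b]=\omega(b)$,
$$M\gamma=\sum_{b<M}\omega(b)\big(\mu(b)-\nu(b)\big).$$
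Concavity in the first argument gives $(M-b)\nu(b)\le\psi(b)-\varphi(0,b)$. With $D:=G(P)-\sum_b\beta(b)\varphi(0,b)$, we obtain
$$\sum_{b<M}\omega(b)\mu(b)\le M\gamma+D. \tag{5}$$

**Harmonic exchange:** Put
$$z(b)=\frac{M-b}{m-b}\big(W-\varphi(0,b)\big)\quad\text{for } b<M,\qquad z(M)=0 .$$
We always have $z(b)\le MW/m$. For $b\le M-j$, apply Lemma 2 to $\varphi(\cdot,b+\cdot)$, with $m-b$ and $M-b$ in place of $N$ and $M$. Using $\Lambda(m-b,d+j)\le\Lambda-2$ and $\psi(c+1)-\psi(c)\le\mu(c)$, we get
$$z(b)\le(\Lambda-2)\big(\psi(b)-\varphi(0,b)\big)+\frac{M-b}{j}\sum_{i=0}^{j-1}\mu(b+i). \tag{6}$$
We claim that
$$\sum_b\beta(b)z(b)\le\delta\,\frac MmW+(\Lambda-2)D+2\sum_{b<M}\omega(b)\mu(b). \tag{7}$$

**Case $j=1$:** Multiply (6) by $\beta(b)$ and sum over $b<M$. Since $z(M)=0$, this gives (7).

**Case $j\ge2$:** Put $\eta=1/(4j)$, and call $b$ *good* if $b+j\le Mp(1+\eta)$. A good $b$ satisfies $b\le M-j$, so (6) applies to it. For $1\le c\le Mp(1+\eta)$, using $p\le1/2$,
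$$\frac{\omega(c-1)}{\omega(c)}=\frac{c(1-p)}{(M-c)p}\le\frac{1+\eta}{1-\eta}.$$
The $j$th power of the last expression is at most $\exp(2\eta j/(1-\eta))\le e^{4/7}<2$. Hence $\omega(b)\le2\omega(b+i)$ for good $b$ and $0\le i<j$.

The hypothesis on $\delta$ implies $j\le Mp/(8j)$. So every $b$ that is not good exceeds $Mp+Mp/(8j)$. By Chebyshev's inequality, these values have total probability at most $64j^2/(Mp)\le\delta$. Using (6) for good $b$, and $z(b)\le MW/m$ for the others, gives (7).

**Conclusion:** Combining (5) and (7),
$$2M\gamma\ge\sum_b\beta(b)\big(z(b)+\Lambda\varphi(0,b)\big)-\delta\,\frac MmW-\Lambda\,G(P).$$
The coefficient of $\varphi(0,b)$ in $z(b)+\Lambda\varphi(0,b)$ is nonnegative, and $\varphi(0,b)\ge bW/m$ by concavity. Therefore
$$z(b)+\Lambda\varphi(0,b)\ge\frac Wm(M-b+\Lambda b).$$
The lemma follows because the mean of $b$ is $Mp$. □

The second lemma adds up the progress.

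**Lemma 8.** *Let $\Lambda\ge1$, $0\le\delta\le1$, $0<y\le\Lambda$ and $\varepsilon=y/\Lambda$. Let $g_0\ge p$ and $\Delta_0,\dots,\Delta_{B-1}\ge0$, and put $g^*=g_0+\sum_t\Delta_t$. Suppose that for every integer $0\le t<\varepsilon B$,*
$$2B\Delta_t\ge\Big(1-\frac tB\Big)(1-p-\delta+\Lambda p)-\Lambda g^*. \tag{8}$$
*Then*
$$g^*\ge p+\frac1\Lambda\cdot\frac{y}{2+y}\Big((1-\varepsilon)(1-p-\delta)-yp\Big).$$
*In particular, $\delta=0$ and $y=1/4$ give $g^*\ge p+1/(36\Lambda)$.*

*Proof.* Put $A=g^*-p$. For $t<\varepsilon B$, the right side of (8) is at least
$$\Gamma:=(1-\varepsilon)(1-p-\delta)-yp-\Lambda A.$$
So at least $\varepsilon B$ of the $\Delta_t$ are at least $\max\{\Gamma,0\}/(2B)$, and $A\ge\varepsilon\Gamma/2$. Solving for $A$ gives the bound. For $\delta=0$ and $y=1/4$, we have $y/(2+y)=1/9$, and the bracket is at least $3/8-1/8$. □

*Proof of Theorem 6.* **Evaluations:** Each of the $B$ steps evaluates $kK$ paddings.

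**Approximation guarantee:** Let $P_t$ be the solution after $t$ steps, let $e_t$ be the next item drawn, and put $Z=(B/n)\mathrm{OPT}$. Define
$$g_t=\frac{\mathbb E\,G(P_t)}{Z},\qquad\Delta_t=\frac{\mathbb E\big[\max_iG(P_t+(e_t,i))-G(P_t)\big]}{Z}.$$
By (1), $g_0\ge p$. Since $G(P)$ is the average of $G(P+(e,i))$ over unused items $e$ and types $i$, we have $\Delta_t\ge0$.

Every sampled value lies in $[0,\mathrm{OPT}]$. By Hoeffding's lemma, the largest of the $k$ absolute estimation errors in a step has expectation at most $\mathrm{OPT}\sqrt{\ln(2k)/(2K)}$. The chosen type loses at most twice this, which is at most $\mathrm{OPT}/n^2$. Thus
$$g_t+\Delta_t-\frac1{nB}\le g_{t+1}\le g_t+\Delta_t.$$
With $g^*$ as in Lemma 8, it follows that $g_t\le g^*$ for all $t$. The ratio of the algorithm is $(B/n)g_B\ge(B/n)(g^*-1/n)$.

The items unused by $P_t$ form a uniformly random set of size $n-t$. By (1), the quantity $W$ in Lemma 7 has expectation at least $(1-t/n)\mathrm{OPT}$. Also $Z\Delta_t\ge\mathbb E\gamma$. Taking expectations in Lemma 7 therefore gives (8) at every step where its hypothesis holds.

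For (i), take $j=1$, $\delta=0$ and $y=1/4$.

For (ii), take
$$j=\max\Big\{1,\Big\lfloor\frac{\sqrt{n/k}}{\ln n}\Big\rfloor\Big\},\qquad\Lambda=\Lambda(n,d+j)+2,\qquad y=\sqrt{\min\{k,\Lambda\}}.$$
Let $\delta=0$ if $j=1$, and $\delta=256/\ln^2n$ otherwise.

We first check that $\Lambda=(1+o(1))\ln(n/R)$, noting that $\ln(n/R)\to\infty$. We always have $d+j\le2R$. If $R=\max\{1,d\}$, then $d+j\ge R$. Otherwise $R=\sqrt{n/k}$, so $d+j\ge R/(2\ln n)$ and $\ln(n/R)\ge\frac12\ln n$. The estimate follows in both cases.

Consequently $y\to\infty$, while $\varepsilon$, $\delta$ and $yp$ tend to zero. For large $n$ and $t<\varepsilon B$ we have $M\ge n/4$, so the hypothesis of Lemma 7 holds. Lemma 8 gives
$$g^*\ge\frac1k+\frac{1-o(1)}{\ln(n/R)}.$$
The factor $B/n$ and the term $1/n$ cost $O(R/n)=o(1/\ln(n/R))$. □

When $B=n$, sampling is not needed to obtain an advantage of the right order.

**Proposition 9.** *Consider Problem 1 with $B=n$. Start from a uniformly random complete solution. Visit the items once, in random order, and give each its best type while the others stay fixed. This uses $kn$ evaluations and has ratio at least*
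$$\frac1k+\frac1{36(1+H_{n-1})}.$$

*Proof.* Condition on the starting solution and the first $t$ items visited. Let $X$ be the current solution, $P$ its part on the visited items, and $F$ the set of unvisited items. Put $C=X\cap O_F$ and $\Lambda=1+H_{n-1}$. Let $X^e$ be $X$ with the pair of $e$ replaced by $o_e$.

Apply Lemma 1(ii), with base $P\cup C$, to the items of $F$ on which $X$ and $O$ differ. Lemma 2 with $M=N$ and $j=1$ gives
$$\sum_{e\in F}\big(f(X^e)-f(X)\big)\ge f(P\cup O_F)+(\Lambda-1)f(P\cup C)-\Lambda f(X).$$
If there are no such items, both sides are zero. The left side is at most $n$ times the expected gain of the next step.

Now remove the conditioning. Unvisited items still have their initial types, so (1) gives
$$\mathbb Ef(O_F)\ge(1-t/n)\mathrm{OPT},\qquad\mathbb Ef(C)\ge p(1-t/n)\mathrm{OPT}.$$
Let $g_0$ be the expected starting value and $\Delta_t$ the expected gain of step $t+1$, both divided by $\mathrm{OPT}$. Then $g_0\ge p$, the $\Delta_t$ are nonnegative, and (8) holds with $\delta=0$. Lemma 8 with $y=1/4$ finishes the proof. □

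We now combine the upper and lower bounds.

**Corollary 10.** *Fix a constant $C$, let $kBK\le q\le n^C$, and let $n$ be sufficiently large. Let $\rho^*$ be the best ratio of a randomized algorithm that makes at most $q$ evaluations, all on full solutions.*

*(i) For Problem 1 with $B\ge n/2$,*
$$\rho^*=\frac B{kn}+\Theta\Big(\frac1h\Big),\qquad h:=1+\ln\frac n{n-B+1}.$$

*(ii) For Problem 1 with $k\to\infty$ and $B/n\to1$,*
$$\rho^*=\frac1k+\frac{1+o(1)}{\ln(n/R)}.$$

*(iii) For Problem 2 with all $B_i=n/k$, we have $\rho^*=\Theta(1/k+1/\ln n)$. If $k=n^{1-o(1)}$, then $\rho^*=(1+o(1))/\ln n$.*

*Proof.* The guarantees come from Theorem 6 for (i) and (ii). For (iii), they come from Theorem 4(iii) and from a uniformly random full solution, which has ratio at least $1/k$ by (1).

For the upper bounds, choose $w$ by (4), and put $R_0=\max\{1,\sqrt{n/k}\}\le\sqrt n$. Then $w=O(R_0\ln n)$ and $r\le2\max\{d,2w\}$. Hence
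$$\ln\frac n{2r}\ge\min\Big\{\ln\frac n{4(d+1)},\ (1-o(1))\ln\frac n{R_0}\Big\}.$$
When $B/n\to1$, the right side is at least $(1-o(1))\ln(n/R)$. Theorem 5 then gives (ii) and (iii).

In (i), the upper bound is trivial if $h\le4$. Otherwise the right side above is at least $h/3$, and Theorem 5 applies. Finally,
$$\frac1k-\frac B{kn}+\frac1n\le\frac{d+1}{n}=e^{1-h}\le\frac1h. \qquad\square$$

## 7 CONCLUSION

For general monotone $k$-submodular functions with $k\ge2$, a solution that no exchange improves can be a harmonic factor from optimal. Under a total budget with $B/n\to1$, polynomially many evaluations of full solutions improve on a random guess by only $o(1)$, and we determined the order of that improvement. In this regime, any efficient algorithm whose ratio is independent of $k$ must evaluate solutions that leave part of the budget unused.

Two questions remain open. For fixed $k$, our bounds on the advantage over a random guess differ by a constant factor. For individual budgets, we matched the hardness bound only when the budgets are equal and sum to $n$, and for general $k$ only up to a constant factor in the ratio.

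## References

S. Chatterjee. Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 138:305–321, 2007.

S. Chen. A tight oracle threshold for k-submodular maximization. arXiv:2610.26677, 2026.

U. Feige, V. S. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40(4):1133–1153, 2011.

M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions—II. *Mathematical Programming Study*, 8:73–87, 1978.

S. Iwata, S. Tanigawa, and Y. Yoshida. Improved approximation algorithms for k-submodular function maximization. In *SODA*, 2016.

G. Nie, Y. Zhu, Y. Y. Nadew, S. Basu, A. Pavan, and C. J. Quinn. Size-constrained k-submodular maximization in near-linear time. In *UAI*, 2023.

N. Ohsaka and Y. Yoshida. Monotone k-submodular function maximization with size constraints. In *NeurIPS*, 2015.

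M. Pedramfar, C. J. Quinn, and V. Aggarwal. A unified approach for maximizing continuous DR-submodular functions. In *NeurIPS*, 2023.

A. Singh, A. Guillory, and J. Bilmes. On bisubmodular maximization. In *AISTATS*, 2012.

A. Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. In *FOCS*, 2002.

J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 42(1):265–304, 2013.

J. Ward and S. Živný. Maximizing k-submodular functions and beyond. *ACM Transactions on Algorithms*, 12(4), 2016.

*The origin matters: Optimal approximation for monotone submodular maximization with feasible queries.* Preprint, arXiv:2612.41940.
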